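# Local minima in a polynomial case of cardinality constrained quadratic optimization, and the halving hyperplane problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Li reduced the cardinality constrained quadratic optimization problem to $\mathcal O(n^{2k})$ convex subproblems when the $n-k$ largest eigenvalues of its coefficient matrix coincide. We ask how many subproblems remain if one keeps only the supports that are strict local minima under exchanges of at most $r$ variables. For fixed $k,r\ge1$ we construct instances with $n^ke^{\Omega(\sqrt{\log n})}$ such supports, so the count cannot be reduced to $n^k$ times a polylogarithm. In one construction these are the best supports of the problem. In a second, the matrix is arbitrarily close to the identity. We also prove that the worst-case count is $n^{k+o(1)}$ if and only if the maximum number of halving hyperplanes of $m$ points in $\mathbb R^{k+1}$ is $m^{k+o(1)}$. For $k=1$, the latter statement is a conjecture of Erdős, Lovász, Simmons and Straus. The proof turns each vertex of a level in a hyperplane arrangement into a lattice of local minima.

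**Keywords:** Cardinality constrained quadratic optimization, local minima, lower bound, hyperplane arrangement, halving lines

## 1 Introduction

The subject of this paper is the cardinality constrained quadratic optimization problem (CCQO),

$$
(\mathcal P):\quad \min_x\ f(x)=\tfrac12x'Qx+q'x\qquad\text{subject to } x\in\Delta(s),
$$

where $Q\in\mathbb R^{n\times n}$ is positive definite, $1\le s<n$, and $\Delta(s)$ is the set of vectors with at most $s$ nonzero entries. Following Gao and Li [9], we say that $Q$ is of *$k$-degree freedom* if its largest eigenvalue has multiplicity $n-k$. We assume $1\le k<n$. Gao and Li solve this case through $\mathcal O(n^{2k})$ convex subproblems, each attached to a candidate support.

Related problems admit shorter lists of candidates. For sparse principal components [3] and least trimmed squares [13], one treats the threshold between selected and rejected indices as an extra coordinate. In our setting this leads to one level of a hyperplane arrangement in $\mathbb R^{k+1}$. If the cardinality constraint is replaced by a penalty, the threshold is fixed and $\mathcal O(n^k)$ candidates suffice. See Meng, Gómez and Mazumder [12], and Xu et al. [18], who derive such bounds from coordinate-wise optimality.

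The complexity of a level is an old problem. Let $K_d(m)$ be the largest number of vertices on one level of an arrangement of at most $m$ hyperplanes in $\mathbb R^d$. Up to doubling $m$, this is the maximum number of halving hyperplanes of $m$ points. Erdős et al. [8] conjectured that $K_2(m)=m^{1+o(1)}$. Known upper bounds include $\mathcal O(m^{4/3})$ for $d=2$ [6], with a power saving announced in [15], $\mathcal O(m^{5/2})$ for $d=3$ [16], and $\mathcal O(m^{d-\epsilon_d})$ with $\epsilon_d>0$ in general [2]. Tóth [17] proved the lower bound $m^{d-1}e^{\Omega(\sqrt{\log m})}$.

A complicated level produces many candidates, but it need not produce many good ones. One might therefore hope that local optimality, as used in exchange methods [4, 10], restores the bound $\mathcal O(n^k)$. We show that it does not.

Call a support of size $s$ *$r$-stable* if every exchange of between one and $r$ indices, followed by full reoptimization, strictly increases the objective. Strictness excludes the exponentially many ties that identical variables can cause. Let $L_{k,r}(n)$ be the largest number of $r$-stable supports of an instance with $k$-degree freedom and at most $n$ variables. Our main result is that

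$$
\nu^k\,\frac{K_{k+1}(m)}{m^k}\ \le\ L_{k,r}(n)\ \le\ \mathcal O\!\left(\frac{K_{k+1}(2n)}{r^k}\right),
\qquad \nu=\frac{n}{4(r+1)},\quad m=\lfloor\nu^{1/(k+1)}\rfloor, \tag{1}
$$

whenever $m\ge k+1$. The upper bound combines known tools. The lower bound is the main contribution, and we know of no earlier lower bound of order larger than $n^k$ for these local minima. For fixed $k$ and $r$, it gives $L_{k,r}(n)\ge n^ke^{\Omega(\sqrt{\log n})}$. Together the two bounds show that $L_{k,r}(n)=n^{k+o(1)}$ is equivalent to $K_{k+1}(m)=m^{k+o(1)}$.

The construction replaces each hyperplane by equally spaced parallel copies. This device appears, in dual form, in the constructions of Tóth [17] and Nivasch [14]. The new ingredient is a small group of variables at each vertex. It supplies the curvature that turns the objective near that vertex into a squared distance to a lattice.

Section 2 proves the upper bound. Section 3 proves the lower bound, gives a version with $Q$ near the identity, and describes an obstacle to almost linear algorithms for $k=1$. Section 4 presents a small example and Section 5 concludes.

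We write $\|\cdot\|$ for the Euclidean norm and a prime for transposition. For a positive integer $a$, we put $U_a=\{\pm\frac12,\pm\frac32,\dots,\pm(a-\frac12)\}$. Constants in bounds on $n$ and $m$ may depend on $k$. In limits with a small real parameter, all previously chosen data are fixed.

## 2 Upper bound for problem $(\mathcal P)$

### 2.1 Preliminary

Scale $f$ so that the largest eigenvalue of $Q$ is $1$. Then $Q$ is of $k$-degree freedom exactly when

$$
Q=(I+HH')^{-1},\qquad H\in\mathbb R^{n\times k},\quad \operatorname{rank}H=k.
$$

With $h=-Q^{-1}q$, we have $f(x)=\frac12(x-h)'Q(x-h)+C$ for a constant $C$. An instance is thus specified by $s$ and the affine functions

$$
e_i(\beta)=H_i\beta+h_i,\qquad\beta\in\mathbb R^k,
$$

where $H_i$ is the $i$-th row of $H$. We call $e_i$ the *residual* of variable $i$.

A *zero set* is a set $Z$ of $n-s$ indices, the complement of a support. Define

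$$
\rho(Z)=\min\{(x-h)'Q(x-h)\mid x_i=0\text{ for } i\in Z\},\qquad
g_Z(\beta)=\|\beta\|^2+\sum_{i\in Z}e_i(\beta)^2,
$$

and let $g=\min_Zg_Z$. The next lemma is the ball decomposition of [9] in rescaled coordinates.

**Lemma 2.1.** *For every zero set $Z$, we have $\rho(Z)=\min_\beta g_Z(\beta)$.*

*Proof.* By the Woodbury identity, $(x-h)'Q(x-h)=\min_\beta\{\|\beta\|^2+\|x-h-H\beta\|^2\}$. Minimizing over $x_i$ for $i\notin Z$ removes the corresponding terms. □

We denote the minimizer of $g_Z$ by $\beta_Z$.

**Definition 2.1.** The *distance* between zero sets $Z$ and $\tilde Z$ is $|Z\setminus\tilde Z|$. A zero set $Z$ is *$r$-stable* if $\rho(Z)<\rho(\tilde Z)$ for every $\tilde Z\ne Z$ at distance at most $r$.

**Definition 2.2.** An arrangement of hyperplanes in $\mathbb R^d$ is *simple* if any $d$ of them meet in exactly one point, called a *vertex*, and no $d+1$ have a common point. For nonvertical hyperplanes, the *level* of a point is the number of hyperplanes strictly below it. We let $K_d(m)$ be the largest number of vertices of equal level in a simple arrangement of at most $m$ nonvertical hyperplanes.

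We use two published results. A halving segment of a planar point set joins two of its points, and its line has equally many points on each side.

* **(F1)** (Tóth [17].) For fixed $d\ge2$, $K_d(m)\ge m^{d-1}e^{\Omega(\sqrt{\log m})}$.
* **(F2)** (Kovács and Tóth [11].) There is $c_0>0$ such that, for all large even $m$, some set of $m$ points in general position in the plane has at least $me^{c_0\sqrt{\log m}}$ halving segments, and the ratio of its largest to its smallest distance is $\mathcal O(\sqrt m)$.

### 2.2 Counting by levels

The following packing lemma goes back to Chazelle and Welzl [5].

**Lemma 2.2.** *Let a point $X$ lie on no hyperplane of a simple arrangement of $m$ hyperplanes in $\mathbb R^d$, and let $0\le r\le m-d$. At least $\binom{r+d}{d}/d!$ vertices are strictly separated from $X$ by at most $r$ hyperplanes.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. A generic line through $X$ meets the hyperplanes at distinct points. Let $X_0,\dots,X_r$ be the nearest of these points, in order of distance. At most $i$ hyperplanes strictly separate $X_i$ from $X$.

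Apply the induction hypothesis inside the hyperplane through $X_i$, with $r-i$ in place of $r$. Each vertex is obtained at most $d$ times, and $\sum_{i=0}^r\binom{r-i+d-1}{d-1}=\binom{r+d}{d}$. □

**Theorem 2.1.** *Consider an instance with $k$-degree freedom and at most $n$ variables. The function $g$ is the minimum of $\mathcal O(K_{k+1}(2n))$ of the quadratics $g_Z$. For $1\le r\le n$, the number of $r$-stable zero sets is $\mathcal O(K_{k+1}(2n)/r^k)$.*

*Proof.* Remove from $\mathbb R^k$ the zeros of those functions $e_i\pm e_j$ that do not vanish identically. In each remaining open cell, the weak order of the numbers $|e_i|$ is constant. Choose one point in each cell. For small $\eta>0$, the numbers $|e_i+i\eta|$ are distinct at every chosen point, and their order refines that of the $|e_i|$.

At each chosen point, form the zero set that omits the $s$ largest of these numbers. Let $\mathcal F$ be the resulting family. Then $g=\min_{Z\in\mathcal F}g_Z$ on all cells, and hence everywhere by continuity.

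If $Z$ is $1$-stable, $i\in Z$ and $j\notin Z$, then

$$
\rho(Z)<\rho\big((Z\setminus\{i\})\cup\{j\}\big)\le\rho(Z)-e_i(\beta_Z)^2+e_j(\beta_Z)^2 .
$$

So $|e_i|<|e_j|$ in a neighborhood of $\beta_Z$, and $Z\in\mathcal F$. Moreover, distinct $r$-stable sets are at distance more than $r$. It therefore suffices to prove, for $0\le r\le n$, that a family $\mathcal G\subseteq\mathcal F$ with pairwise distances greater than $r$ has $\mathcal O(K_{k+1}(2n)/(r+1)^k)$ members.

Put $d=k+1$ and consider the hyperplanes $t=\pm(e_i(\beta)+i\eta)$ in $\mathbb R^d$. For each $Z\in\mathcal G$, mark a point $(\beta,t)$ with $|e_i(\beta)+i\eta|<t$ for $i\in Z$ and $|e_i(\beta)+i\eta|>t$ for $i\notin Z$. Exactly $s$ hyperplanes pass above each marked point. Any two marked points are separated by more than $2r$ hyperplanes.

If necessary, add hyperplanes below all marked points to reach $2n$ in total. A small perturbation then makes the arrangement simple and preserves these properties.

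Assign to each marked point the vertices given by Lemma 2.2. These vertices lie on at most $2r+d+1$ levels. Two marked points sharing a vertex must be separated by one of the $d$ hyperplanes through it, since otherwise at most $2r$ hyperplanes would separate them. Thus each vertex is assigned at most $2^d$ times, and

$$
|\mathcal G|\binom{r+d}{d}\Big/d!\ \le\ 2^d(2r+d+1)K_d(2n).\qquad\square
$$

## 3 Lower bound for problem $(\mathcal P)$

### 3.1 From a level to local minima

We first need a general position lemma.

**Lemma 3.1.** *Let $\beta_v\in\mathbb R^k$ be finitely many distinct points, and let $A_v\succ0$ be $k\times k$ matrices. There are nonzero vectors $b_{v,0},\dots,b_{v,k}$ with $\sum_ib_{v,i}b_{v,i}'=A_v$ and the following property. If $k+1$ of the labelled hyperplanes*

$$
\Pi_{v,i}=\{\beta\mid b_{v,i}'(\beta-\beta_v)=0\}
$$

*have a common point, then they all have the same label $v$, and the point is $\beta_v$.*

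*Proof.* Let $\zeta_0,\dots,\zeta_k$ be the vertices of a regular simplex centered at the origin, scaled so that $\sum_i\zeta_i\zeta_i'=I$. Any $k$ of them are linearly independent. Put $b_{v,i}=A_v^{1/2}O_v\zeta_i$, where the $O_v$ are independent uniformly random orthogonal matrices. The $k+1$ hyperplanes with label $v$ meet only at $\beta_v$.

Now take $k+1$ hyperplanes of which $n_v\le k$ have label $v$. For each $v$ with $n_v\ge1$, those with label $v$ meet in a flat $F_v$ of codimension $n_v$ through $\beta_v$. The directions of these flats are independent and absolutely continuous on their Grassmannians. Almost surely, $F_v$ contains none of the other given points.

Let $F$ be a fixed flat missing $\beta_v$. The affine hull of $F$ and $\beta_v$ almost surely meets $F_v$ in dimension $\max\{0,\dim F+1-n_v\}$. Hence $F\cap F_v$ is empty or has dimension $\dim F-n_v$. Intersect the flats $F_v$ one at a time. Since $\sum_vn_v=k+1$, the result is almost surely empty. □

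Fix positive integers $a$ and $r$. Fix also a simple arrangement of $m$ hyperplanes $t=\ell_p(\beta)$ in $\mathbb R^{k+1}$, and a set of $V\ge1$ vertices $v=(\beta_v,t_v)$ of the same level $j$. Let $P_v$ index the $k+1$ hyperplanes through $v$, and let $B_v$ index the $j$ hyperplanes below it. The points $\beta_v$ are distinct, because two vertices on a vertical line have different levels. Put

$$
\mu=r+1,\qquad w=2(k+1)\mu,\qquad z=\mu a(2j+k+1),\qquad \rho_0=z+\tfrac12 .
$$

**Normalization.** Rescaling $\beta$ preserves levels, and so does replacing every $\ell_p$ by $1+\tau\ell_p$ with $\tau>0$. With $\eta=1/(4(z+1))$, we may therefore assume that $\|\beta_v\|^2\le\eta$ for all $v$, and that

$$
\ell_p(\beta)>0,\qquad|\ell_p(\beta)^2-1|\le\eta\qquad\text{whenever }\|\beta\|^2\le z+1. \tag{2}
$$

It follows that

$$
G_v:=\|\beta_v\|^2+2\mu a\sum_{p\in B_v}\ell_p(\beta_v)^2+\mu a(k+1)t_v^2\ \le\ z+\tfrac14 .
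$$

**Local quadratics.** Let $\sigma_p$ be the gradient of $\ell_p$, and let $\bar\sigma_v$ be its mean over $p\in P_v$. Let $N_v$ be the matrix with rows $(\sigma_p-\bar\sigma_v)'$, $p\in P_v$. If $N_vy=0$ with $y\neq0$, the hyperplanes of $P_v$ would share a line. Hence $N_v$ maps $\mathbb R^k$ bijectively onto $\{c\in\mathbb R^{P_v}\mid\sum_pc_p=0\}$. Define

$$
\begin{aligned}
\gamma_v(y)&=2\beta_v'y+4\mu a\sum_{p\in B_v}\ell_p(\beta_v)\,\sigma_p'y+2\mu a\,t_v\sum_{p\in P_v}\sigma_p'y,\\
\Phi_v(y)&=\mu t_v\big(\|N_vy\|^2+(k+1)a^2\big)-\gamma_v(y).
\end{aligned}
$$

Complete the square to write $\Phi_v(y)=(y-y_v)'A_v(y-y_v)+\kappa_v$ with $A_v\succ0$. Choose the vectors $b_{v,i}$ by Lemma 3.1.

**The instance.** Let $\varepsilon>0$ be small. Each residual in the following list is given to $\mu$ variables.

* *Bundle $p$* has one *layer* for each $u\in U_a$, with residual $\ell_p(\beta)+\varepsilon^2u$.
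* *Window $v$* has, for $i=0,\dots,k$, the two residuals
$$
\frac{b_{v,i}'(\beta-\beta_v-\varepsilon^2y_v)}{\varepsilon\sqrt{2\mu}}\pm\theta_v,
\qquad\text{where }\theta_v>0,\quad w\theta_v^2=\rho_0-G_v+\varepsilon^2\kappa_v .
$$

There are $n=2\mu am+wV$ variables. We take $s=n-z-w$, which is positive because $j+k+1\le m$. The window residuals ensure that $H$ has rank $k$. At $\beta=\beta_v+\varepsilon^2y$, the squares of the $w$ residuals of window $v$ sum to

$$
w\theta_v^2+\varepsilon^2(y-y_v)'A_v(y-y_v)=\rho_0-G_v+\varepsilon^2\Phi_v(y). \tag{3}
$$

Call a zero set a *candidate at $v$* if it consists of window $v$, all bundles of $B_v$, and $\mu a(k+1)$ variables from the bundles of $P_v$.

**Lemma 3.2.** *If $Z$ is not a candidate at any $v$, then $\liminf_{\varepsilon\to0}\rho(Z)>\rho_0$.*

*Proof.* Suppose that $\rho(Z)$ tends to a limit at most $\rho_0$ along a sequence $\varepsilon\to0$. Since $\|\beta_Z\|^2\le\rho(Z)$, we may assume that $\beta_Z\to\bar\beta$, where $\bar\beta$ lies in the ball in (2).

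The residuals of $Z$ at $\beta_Z$ are bounded. Hence, for each window variable in $Z$, the corresponding hyperplane $\Pi_{v,i}$ contains $\bar\beta$. By Lemma 3.1, $Z$ has at most $w$ window variables. If it has exactly $w$, they form one window $v$, and $\bar\beta=\beta_v$.

If $Z$ has fewer than $w$ window variables, it has at least $z+1$ bundle variables. These contribute at least $(z+1)(1-\eta)=z+\frac34$ in the limit, a contradiction.

So $Z$ consists of a window $v$ and $z$ bundle variables. By (3), the window contributes at least $\rho_0-G_v$ in the limit. A variable of bundle $p$ contributes $\ell_p(\beta_v)^2$. All $\ell_p(\beta_v)$ are positive, so the sum of $z$ such contributions is at least $G_v-\|\beta_v\|^2$, with equality only for a candidate at $v$. Adding $\|\beta_v\|^2$ shows that equality must hold, so $Z$ is a candidate. □

For an integer vector $c\in[-a,a]^{P_v}$ with $\sum_pc_p=0$, let $Z(v,c)$ be the candidate at $v$ that takes exactly the layers $u<c_p$ from each bundle $p\in P_v$. We call these zero sets *regular*.

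**Lemma 3.3.** *Let $Z$ be a candidate at $v$ with $\mu(a+c_p)$ variables in bundle $p\in P_v$, where $c_p$ need not be an integer. Then*

$$
g_Z(\beta_v+\varepsilon^2y)=\rho_0+\varepsilon^2\mu t_v\big(\|N_vy+c\|^2+D(Z)\big)+\varepsilon^4R_Z(y). \tag{4}
$$

*Here $R_Z$ is a nonnegative quadratic and $D(Z)\ge0$. Neither depends on $\varepsilon$, and $D(Z)=0$ if and only if $Z$ is regular.*

*Proof.* A variable in layer $u$ of bundle $p$ contributes

$$
\ell_p(\beta_v)^2+2\varepsilon^2\ell_p(\beta_v)(\sigma_p'y+u)+\varepsilon^4(\sigma_p'y+u)^2 .
$$

Add these terms, the term $\|\beta_v+\varepsilon^2y\|^2$, and (3). The constant term is $\rho_0$. The coefficient $R_Z$ of $\varepsilon^4$ is a sum of squares.

For $p\in P_v$, let $T_p$ be the sum of the labels $u$ of the variables of $Z$ in bundle $p$. The labels of a full bundle sum to zero. Also $\sum_pc_p=0$, so $\sum_pc_p\sigma_p'y=c'N_vy$. The coefficient of $\varepsilon^2$ is therefore

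$$
\gamma_v(y)+2\mu t_v\,c'N_vy+2t_v\sum_{p\in P_v}T_p+\Phi_v(y).
$$

This gives (4) with $D(Z)=\sum_{p\in P_v}(2T_p/\mu+a^2-c_p^2)$.

Define a step function $\chi_p$ on $[-a,a]$ whose value on $(u-\frac12,u+\frac12)$ is the fraction of layer $u$ that belongs to $Z$. Then $\int\chi_p=a+c_p$ and $\int\xi\chi_p(\xi)\,d\xi=T_p/\mu$. Consequently,

$$
2T_p/\mu+a^2-c_p^2=2\int_{-a}^a(\xi-c_p)\big(\chi_p(\xi)-\mathbf 1_{\{\xi<c_p\}}\big)\,d\xi .
$$

The integrand is nonnegative. It vanishes almost everywhere exactly when $c_p$ is an integer and $Z$ takes precisely the layers $u<c_p$. □

**Theorem 3.1.** *Suppose that a simple arrangement of $m$ nonvertical hyperplanes in $\mathbb R^{k+1}$ has $V\ge1$ vertices of equal level, and let $a,r\ge1$ be integers. There is a rational instance of $(\mathcal P)$ with $k$-degree freedom and*

$$
n=2(r+1)\big(am+(k+1)V\big)
$$

*variables, and a number $\bar\rho$, such that $\mathcal R=\{Z\mid\rho(Z)\le\bar\rho\}$ has the following properties.*

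*(i) $|\mathcal R|\ge V(a+1)^k$.*

*(ii) Any two members of $\mathcal R$ are at distance more than $r$. In particular, every member is $r$-stable.*

*(iii) The ellipsoids $\{\beta\mid g_Z(\beta)\le\bar\rho\}$, $Z\in\mathcal R$, are pairwise disjoint.*

*Proof.* Take the instance above and put $\bar\rho=\rho_0+\varepsilon^3$. For regular $Z$, solving $N_vy=-c$ in (4) gives $\rho_0\le\rho(Z)\le\rho_0+\mathcal O(\varepsilon^4)$. For every other $Z$, Lemmas 3.2 and 3.3 give $\rho(Z)\ge\rho_0+\Omega(\varepsilon^2)$. There are finitely many zero sets, so for small $\varepsilon$ the family $\mathcal R$ consists exactly of the regular ones.

(i) Choose the first $k$ partial sums of $c$ freely in $\{0,\dots,a\}$, and let the total be zero. This gives $(a+1)^k$ admissible vectors at each vertex.

(ii) Regular sets have equal size and are unions of groups of $\mu=r+1$ identical variables. So two of them are at distance at least $r+1$. Every other zero set within distance $r$ of a regular set therefore has value greater than $\bar\rho$.

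(iii) By (4), a point $\beta_v+\varepsilon^2y$ of the ellipsoid of $Z(v,c)$ satisfies $\mu t_v\|N_vy+c\|^2\le\varepsilon$. For small $\varepsilon$, this separates different integer vectors $c$ at the same vertex. It also places the ellipsoid within $\mathcal O(\varepsilon^2)$ of $\beta_v$, which separates different vertices.

Finally, fix such an $\varepsilon$, small enough that no $\rho(Z)$ equals $\bar\rho$. The family $\mathcal R$, the rank of $H$ and the disjointness of the ellipsoids persist under small changes of $(H,h)$. We may thus make the data rational. □

### 3.2 The number of local minima and subproblems

**Corollary 3.1.** *The bounds (1) hold. Moreover, for fixed $k,r\ge1$:*

*(i) $L_{k,r}(n)\ge n^ke^{\Omega(\sqrt{\log n})}$.*

*(ii) If $L_{k,r}(n)=\mathcal O(n^{k+\theta})$ with $0<\theta<1$, then $K_{k+1}(m)=\mathcal O(m^{k/(1-\theta)})$.*

*(iii) $L_{k,r}(n)=n^{k+o(1)}$ if and only if $K_{k+1}(m)=m^{k+o(1)}$.*

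*Proof.* The upper bound in (1) is Theorem 2.1. For the lower bound, apply Theorem 3.1 with $V=K_{k+1}(m)$ and $a=\lfloor\nu/m\rfloor$. Since $(k+1)V\le m^{k+1}\le\nu$, there are at most $4(r+1)\nu=n$ variables. Also $V(a+1)^k\ge V\nu^k/m^k$. Part (i) now follows from (F1).

For (ii), let $m$ be arbitrary and put $V=K_{k+1}(m)$. We may assume $V\ge m$. With $a=\lceil V/m\rceil$, the instance has $\mathcal O(V)$ variables and at least $V^{k+1}/m^k$ stable sets. Hence $V^{1-\theta}=\mathcal O(m^k)$.

Part (iii) follows from (i), (ii), (F1) and Theorem 2.1. □

The next corollary bounds the size of any decomposition of the reduced problem, however its convex regions are described.

**Corollary 3.2.** *Fix $k,r\ge1$. For all large $n$ there is an instance with $k$-degree freedom and at most $n$ variables with the following property. Every family of convex subsets of $\{(\beta,\rho)\mid g(\beta)\le\rho\}$ that covers the points $(\beta_Z,\rho(Z))$ of all $r$-stable sets $Z$ has at least $n^ke^{\Omega(\sqrt{\log n})}$ members.*

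*Proof.* Use the instance from the proof of (1). If one convex set contained the points of two members of $\mathcal R$, the segment between their minimizers would lie in $\{g\le\bar\rho\}$. By Theorem 3.1(iii), its endpoints lie in different components of that set. □

**Remark 3.1.** The subproblems of [9] form such a family. They carry one further constraint, which in our coordinates reads $\|\beta\|^2+\beta'(H'H)^{-1}\beta\le\rho$. It holds at $(\beta_Z,\rho(Z))$. Indeed, $\beta_Z=-H'e$, where $e$ has entries $e_i(\beta_Z)$ on $Z$ and zero elsewhere, and $H(H'H)^{-1}H'$ is an orthogonal projection.

### 3.3 Instances with $Q$ near the identity

The windows make $Q$ ill-conditioned. We now show that the superlogarithmic excess over $n^k$ does not depend on this. All vertices will share one curvature, and (F2) provides enough vertices that it suits. Here we do not claim that the stable sets are the best ones.

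**Lemma 3.4.** *Let $\phi_1,\dots,\phi_n$ be affine functions whose gradients span $\mathbb R^k$, and let $\iota>0$ and $\beta^0\in\mathbb R^k$. For a zero set $Z$, put $\hat\beta_Z=\beta^0-\iota^{-1}\sum_{i\in Z}\nabla\phi_i$. Suppose that some affine function $\phi_0$ satisfies*

$$
\pm(\phi_i-\phi_0)(\hat\beta_Z)>\frac r\iota\,\|\nabla\phi_i-\nabla\phi_0\|^2,\qquad i=1,\dots,n, \tag{5}
$$

*with the minus sign for $i\in Z$ and the plus sign otherwise. Then, for all small $\xi>0$, $Z$ is $r$-stable in the instance with residuals*

$$
e_i(\beta)=1+\xi^2\phi_i\big(\beta^0+\beta/(\xi\sqrt\iota)\big).
$$

*The matrix $Q$ of this instance is of $k$-degree freedom and tends to $I$ as $\xi\to0$.*

*Proof.* We have $H_i=\xi\nabla\phi_i'/\sqrt\iota$, which proves the last assertion. Substituting $\beta=\xi\sqrt\iota\,(y-\beta^0)$ in $g_Z$ gives $\rho(Z)=|Z|+\xi^2\psi(Z)+\mathcal O(\xi^4)$, where

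$$
\psi(Z)=\min_y\Big\{\iota\|y-\beta^0\|^2+2\sum_{i\in Z}\phi_i(y)\Big\}.
$$

This minimum is attained at $\hat\beta_Z$. Let $\tilde Z\neq Z$ be at distance at most $r$. Equally many indices enter and leave, so

$$
\psi(\tilde Z)-\psi(Z)=2\sum\pm(\phi_i-\phi_0)(\hat\beta_Z)-\frac1\iota\Big\|\sum\pm(\nabla\phi_i-\nabla\phi_0)\Big\|^2 .
$$

The sums run over the at most $2r$ indices of the symmetric difference. The right side is positive by (5) and the Cauchy–Schwarz inequality. □

**Theorem 3.2.** *Fix $k\ge1$. For every $\tau>0$ and $r\ge1$, and for $n/r$ sufficiently large in terms of $k$, there is an instance with $k$-degree freedom and at most $n$ variables that satisfies $(1-\tau)I\preceq Q\preceq I$ and has at least*

$$
(n/r)^ke^{\Omega(\sqrt{\log(n/r)})}
$$

*$r$-stable zero sets. The implied constant does not depend on $\tau$ or $r$.*

*Proof.* Take the $m$ points of (F2). Under a random rotation, a segment has horizontal extent at least half its length with probability $2/3$. Choose a rotation for which this holds for at least half of the halving segments and all abscissae are distinct.

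Map each point $(\sigma,b)$ to the line $t=\sigma\beta_1+b$. Halving segments become vertices of one level, and their horizontal extents become the slope differences $\delta_v>0$ at these vertices.

Put $a=\lfloor e^{(c_0/3)\sqrt{\log m}}\rfloor$. The retained numbers $\delta_v^2$ lie within a factor $\mathcal O(m)$ of each other. They therefore fall into $\mathcal O(a\log m)$ classes of ratio $1+1/(4a)$. For large $m$, some class contains at least $V:=am$ vertices. Keep $V$ of them, with abscissae $\alpha_1<\dots<\alpha_V$, and rescale $t$ so that

$$
1\le\delta_v^2\le1+\frac1{4a}. \tag{6}
$$

Let $\mu=3r$ and $\iota=\mu/(2\varepsilon)$, with $\varepsilon>0$ small. The functions $\phi_i$ on $\mathbb R^k$ are $\mu$ copies of each of the following:

* (a) $\ell_p(\beta_1)+\varepsilon u$, for each line $\ell_p$ and $u\in U_a$;
* (b) $\pm M_v\big(\beta_1-\frac12(\alpha_v+\alpha_{v+1})\big)$, for $v<V$, with $M_v>0$ specified below;
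* (c) $\pm\frac{\iota}{2\mu}(\beta_i-u)$, for $i=2,\dots,k$ and $u\in U_V$.

Fix a vertex $v$ on lines $p$ and $\bar p$, where $p$ has the larger slope. Fix an integer $c\in[-a,a]$ and an integer vector $\zeta\in[-V,V]^{k-1}$. Let $Z$ contain all layers of the lines below $v$, the layers $u<c$ of $p$, and the layers $u<-c$ of $\bar p$. From each pair in (b) and (c), let it also contain the copies of the member that is negative at $(\alpha_v,\zeta)$. These sets are distinct and have the same size, which we take as $n-s$.

Let $S_v$ be the sum of the slopes of the type (a) members of $Z$ when $c=0$. Define $M_v$ by

$$
2\mu M_v=\iota(\alpha_{v+1}-\alpha_v)+S_{v+1}-S_v .
$$

It is positive for small $\varepsilon$. For $c=0$, passing from $v$ to $v+1$ changes the first coordinate of $\sum_{i\in Z}\nabla\phi_i$ by $-\iota(\alpha_{v+1}-\alpha_v)$. A general $c$ adds $\mu c\delta_v$ to this coordinate. The remaining coordinates equal $-\iota\zeta$. Hence one choice of $\beta^0$ gives, for all our sets,

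$$
\hat\beta_Z=(\alpha_v-2\varepsilon c\,\delta_v,\ \zeta).
$$

We verify (5) for small $\varepsilon$, with $\phi_0=(\ell_p+\ell_{\bar p})/2$.

* For layers of $p$ and $\bar p$, the values of $\phi_i-\phi_0$ at $\hat\beta_Z$ are $\varepsilon(u-c\delta_v^2)$ and $\varepsilon(u+c\delta_v^2)$. By (6), they have the required signs and absolute value at least $\varepsilon/4$. The right side of (5) is $\varepsilon\delta_v^2/6\le5\varepsilon/24$.
* For layers of other lines, the left side has a positive limit and the right side is $\mathcal O(\varepsilon)$.
* Consider a pair of type (b) or (c) with slopes $\pm M$. Let $\gamma$ be the gap between its two neighboring abscissae in case (b), and $\gamma=1$ in case (c). Then $M=(1+o(1))\iota\gamma/(2\mu)$. The left side is at least $(1-o(1))M\gamma/2$, and the right side is $(1+o(1))M\gamma/6$.

Lemma 3.4, with $\xi$ small enough, gives the required bound on $Q$ and $V(2a+1)(2V+1)^{k-1}\ge aV^k$ stable sets. There are at most $4k\mu V=12krV$ variables.

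Choose the largest even $m$ for which $12krV\le n$. Then $V=\Theta(n/r)$ and $a=e^{\Omega(\sqrt{\log(n/r)})}$, which completes the proof. □

### 3.4 Running time for $k=1$

A level in the plane can be traced with polylogarithmic overhead per line and per vertex [7], so the planar conjecture offers a route to an almost linear algorithm for $k=1$. An algorithm need not list local minima, however. The next result shows what an almost linear algorithm would accomplish if the conjecture were false.

**Theorem 3.3.** *Suppose that, for $k=1$, a real RAM algorithm computes $\min_Z\rho(Z)$ from $(H,h,s)$ in $n^{1+o(1)}$ operations. Then at least one of the following holds.*

*(i) $K_2(m)=m^{1+o(1)}$.*

*(ii) For some $\gamma>0$ and infinitely many $m$, one can decide in $m^{2+o(1)}$ operations whether a complete tripartite graph, with parts of sizes $m,m,\lceil m^\gamma\rceil$ and integer edge weights in $[-W,W]$, has a triangle of negative weight. The procedure uses a table of $m^{2+o(1)}$ real numbers that depends only on $m$ and $W$.*

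*Proof.* If (i) fails, then $K_2(m)\ge m^{1+\gamma}$ for some $\gamma>0$ and infinitely many $m$. Color the lines of an extremal arrangement red and blue so that $V\ge m^{1+\gamma}/2$ vertices of the level have one line of each color. Apply the construction of Section 3.1 to these vertices, with $r=1$ and $a=\lceil m^\gamma\rceil$. The instance has $\mathcal O(V)$ variables.

Let $W_v$ and $W_p(c)$, $-a\le c\le a$, be integers of absolute value at most $2W$, with $W_p(\pm a)=0$. Add

$$
\varepsilon^3\big(W_p(u+\tfrac12)-W_p(u-\tfrac12)\big)
$$

to the residual of layer $u$ of bundle $p$, and add $\varepsilon^3\mu t_vW_v/(w\theta_v)$ to $\theta_v$.

Every function $\sqrt{g_Z}$ changes uniformly by $\mathcal O(\varepsilon^3)$. So nonregular sets still have value at least $\rho_0+\Omega(\varepsilon^2)$. By (4), the minimizer of a regular set still has bounded $y$. Consider the regular set with vector $(c,-c)$ at the vertex $v$ of a red line $p$ and a blue line $\bar p$. The added terms telescope, and its value becomes

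$$
\rho_0+2\mu t_v\varepsilon^3\big(W_v+W_p(c)+W_{\bar p}(-c)\big)+\mathcal O(\varepsilon^4).
$$

We have $2\mu t_v>2$, and there are finitely many choices of weights. So for a single small $\varepsilon$, the optimum is below $\rho_0-\varepsilon^3$ exactly when one of the sums in parentheses is negative.

In the given graph, add $W$ to the weights between the first two parts, and subtract $W$ from those between the first and third. Triangle weights are unchanged. Label the third part by $0,\dots,a-1$, and map the red and blue lines injectively into the first and second parts.

Let $W_v$, $W_p(c)$ and $W_{\bar p}(-c)$ be the corresponding edge weights, and set the unspecified values to zero. Since $W_v\ge0$, one call of the algorithm tests all triangles through the $V$ pairs represented by vertices.

Random injections represent a given pair with probability $V/m^2$. Hence some $\mathcal O(m^2\log m/V)$ choices cover all pairs. Store these choices and the unperturbed instance in the table. Each call takes $V^{1+o(1)}$ operations, for a total of $m^{2+o(1)}$. □

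**Remark 3.2.** The time in (ii) is almost linear in the size of the graph. Truly subcubic algorithms for all-pairs shortest paths with polynomially bounded integer weights are now known [1], but we know of no algorithm achieving (ii) for any $\gamma>0$. Theorem 3.3 is a reduction and does not give an unconditional bound on running time.

## 4 Illustrative Example

The following instance shows the lattice structure of (4) at a single vertex. No window is needed, because the available curvature already has the right size.

**Example 4.1.** Replace each of the lines $5+\beta$ and $5-\beta$ by two layers, shifted by $-2$ and $2$, and take two copies of each layer. With $n=8$ and $s=4$, this gives

$$
H=(1,1,1,1,-1,-1,-1,-1)',\qquad h=(3,3,7,7,3,3,7,7)'.
$$

Then $Q=I-\frac19HH'$ is of $1$-degree freedom, $q=-h$ and $C=-116$. The absolute residuals are the distances from $\beta$ to $-7,-3,3,7$, each taken twice. Hence

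$$
g(\beta)=36+5\min_{c\in\{-1,0,1\}}(\beta+4c)^2 .
$$

The three minima correspond to

$$
(0,0,0,0,7,7,11,11)',\qquad(0,0,7,7,0,0,7,7)',\qquad(7,7,11,11,0,0,0,0)',
$$

each with $f(x)=-98$. The formula $\rho(Z)=\sum_{i\in Z}h_i^2-\frac15\big(\sum_{i\in Z}H_ih_i\big)^2$ shows that every other support has value at least $-88$. The three supports are at least two exchanges apart, so all are $1$-stable.

In Theorem 3.1, each bundle is reused at all the chosen vertices on its hyperplane. This reuse produces the excess over $n^k$.

## 5 Conclusions

For fixed $k$, the $\mathcal O(n^{2k})$ subproblems of Gao and Li can be reduced to $\mathcal O(K_{k+1}(2n))$. They cannot be reduced below $n^ke^{\Omega(\sqrt{\log n})}$ by a convex decomposition of the reduced problem that retains the strict local minima, for any fixed exchange radius. That many local minima occur even with $Q$ arbitrarily close to the identity. Their worst-case number is $n^{k+o(1)}$ exactly when the corresponding bound holds for halving hyperplanes in $\mathbb R^{k+1}$.

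We have not determined the exact order of $L_{k,r}(n)$. If $K_{k+1}$ has exponent larger than $k$, the two sides of (1) have different exponents, and we do not know which is closer to the truth. It also remains open whether $g$ can have more than $\mathcal O(n^k)$ exact global minimizers.
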